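# Band constraints create no spurious minimizers of spectral functions, with an application to density matrix purification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density matrix can be approximated without diagonalization by minimizing $\|B^2-B\|_F^2$ over the real symmetric matrices with a given sparsity pattern. Failures of this approach on band patterns have been attributed to non-idempotent local minimizers. We prove that there are none when the pattern is a full band or, more generally, a staircase. Such a pattern creates no new local minimizer for any function of the eigenvalues, because the eigenvalue map has an analytic local section through every staircase matrix. For half-bandwidth $w$ and an initial residual of spectral norm at most $c/w$, the constant-step projected gradient method converges to an exact projection of the expected rank. Its squared residual per row is $O(1/k)$, uniformly in the dimension and in $w$, and no larger exponent holds for all $w$. Some other patterns do have non-idempotent strict local minimizers, with arbitrarily small residual.

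**Key words:** Spectral functions, band matrices, spurious local minimizers, density matrix purification, projected gradient method.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $K\times K$ matrices with a given sparsity pattern that includes the diagonal. We consider the problem

$$\text{Minimize } \|B^2-B\|_F^2 \ \text{ subject to } B\in\mathcal S. \tag{1}$$

Birgin, Martínez, Martínez, and Rocha [4] apply a projected gradient method to (1) in order to avoid diagonalization in electronic structure calculations. In the Inexact Restoration scheme of Krejić and Martínez [8], every evaluation of the objective function is an inexact solution of (1). Section 4 of [8] reports failures on tridiagonal and band problems and ascribes them to local minimizers that are not idempotent. We ask whether these minimizers exist. Since [8] treats all entries inside the band as nonzero, we take the pattern to be the full band.

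Without the constraint, the objective depends only on the eigenvalues and every local minimizer is a projection. The usual analyses of sparse methods compare them with this unconstrained situation, through decay bounds for the exact projector [3] or through control of the truncation errors [13]. Local minimizers of a fixed pattern fall outside such a comparison. For a related orbital functional, localization constraints are known to produce multiple minima [7].

For band matrices the question leads to a local inverse eigenvalue problem: is every nearby spectrum attained by a nearby matrix with the same band? For simple spectra the answer is positive, since the eigenvalue map is then a submersion on staircase matrices (see [2] and the earlier work [5, 14]). For multiple eigenvalues, the bifurcation lemma of Fallat, Hall, Lin, and Shader [6] gives a positive answer under the strong spectral property. This property requires that no nonzero symmetric matrix vanishing on the pattern commute with the given matrix. Neither result covers (1), whose solutions have only the eigenvalues $0$ and $1$. For the tridiagonal pattern, the strong spectral property already fails at $\mathrm{Diag}(1,0,1)$.

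Our main idea is that a staircase matrix has an orthonormal eigenbasis in which any diagonal perturbation can be reproduced, up to a similarity close to the identity, by adding an upper triangular matrix. This removes all nondegeneracy assumptions. The tools are the Bruhat decomposition and the triangular similarities that underlie the QR algorithm. Related factorizations give charts for isospectral manifolds in [9], and for repeated eigenvalues in [10].

In Section 2 we solve the local inverse problem for all staircase matrices and deduce that a staircase constraint creates no stationary points or local minimizers of spectral functions. Section 3 applies this to (1) and, for a small initial residual, proves iteration bounds that do not depend on the dimension. The examples in Section 4 show the limits of both results. Section 5 contains conclusions and open questions.

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\Pi$ is the orthogonal projection onto $\mathcal S$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nondecreasing order.

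## 2 Spectral functions on staircase matrices

Let $h:\{1,\dots,K\}\to\{1,\dots,K\}$ be nondecreasing with $h(j)\ge j$, and define

$$\mathcal H=\{A\in\mathbb R^{K\times K}: A_{ij}=0 \text{ whenever } i>h(j)\}.$$

The space $\mathcal H$ contains the upper triangular matrices and is closed under left and right multiplication by them. We call $\mathcal S$ a *staircase space* if it consists of the symmetric matrices in such an $\mathcal H$. The choice $h(j)=\min\{j+w,K\}$ gives the space $\mathcal S_w$ of symmetric matrices with half-bandwidth $w$. Block tridiagonal patterns are also included.

Fix a symmetric matrix $X$ and let $\lambda=\lambda(X)$ and $\Lambda=\mathrm{Diag}(\lambda)$. Partition the indices into blocks of equal eigenvalues. Let $\mathcal V$ be the group of block upper triangular matrices whose diagonal blocks are identities.

**Lemma 2.1.** *There is an orthogonal matrix $U$ such that $X=U\Lambda U^T$ and $U=TPV$, where $T$ is upper triangular, $P$ is a permutation matrix, and $V\in\mathcal V$.*

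*Proof.* Let $X=U_0\Lambda U_0^T$ with $U_0$ orthogonal. By the Bruhat decomposition, $U_0=T_0P_0T_1$, where $T_0,T_1$ are upper triangular and $P_0$ is a permutation matrix. Write $P_0=PP_1$, where $P_1$ permutes indices within blocks and the permutation $P$ is increasing on each block.

The matrix $P_1T_1$ is block upper triangular. Factor its block diagonal part as $T_2Q$, with both factors block diagonal, $T_2$ upper triangular, and $Q$ orthogonal. Then $P_1T_1Q^T=T_2V$ for some $V\in\mathcal V$. Since $Q$ commutes with $\Lambda$, we may take

$$U=U_0Q^T=T_0(PT_2P^T)PV.$$

The matrix $PT_2P^T$ is upper triangular because $P$ is increasing on each block. □

**Theorem 2.1.** *Let $\mathcal S$ be a staircase space and $X\in\mathcal S$. There is a real analytic map $\mu\mapsto X(\mu)\in\mathcal S$, defined on a neighborhood of $\lambda=\lambda(X)$ in $\mathbb R^K$, such that $X(\lambda)=X$ and the eigenvalues of $X(\mu)$ are $\mu_1,\dots,\mu_K$.*

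*Proof.* Take $U=TPV$ from Lemma 2.1, and put $\Delta=\mathrm{Diag}(\mu-\lambda)$. The matrix

$$E=T(P\Delta P^T)T^{-1}=UV^{-1}\Delta VU^T$$

is upper triangular, so $X+E\in\mathcal H$. Moreover, $X+E=UAU^T$, where $A=\Lambda+V^{-1}\Delta V$ is block upper triangular with the same diagonal blocks as $\mathrm{Diag}(\mu)$.

We look for $G\in\mathcal V$ with $AG=G\,\mathrm{Diag}(\mu)$. In blocks, this equation reads

$$A_{pp}G_{pq}-G_{pq}A_{qq}=-\sum_{p<r\le q}A_{pr}G_{rq},\qquad p<q.$$

Back substitution solves it, dividing only by differences $\mu_i-\mu_j$ with $i,j$ in different blocks. Hence $G$ is analytic near $\mu=\lambda$, and it equals $I$ at that point.

Factor $UG=T'Q$, with $Q$ orthogonal and $T'$ upper triangular with positive diagonal. Both factors are analytic in $\mu$, and $Q=U$ at $\mu=\lambda$. Define

$$X(\mu)=Q\,\mathrm{Diag}(\mu)\,Q^T=(T')^{-1}(X+E)T'.$$

The first expression is symmetric and has the required eigenvalues. The second belongs to $\mathcal H$. □

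A function $\Phi$ on the symmetric matrices is *spectral* if $\Phi(QXQ^T)=\Phi(X)$ for all orthogonal $Q$.

**Theorem 2.2.** *Let $\mathcal S$ be a staircase space, $\Phi$ a spectral function, and $X\in\mathcal S$.*

*(a) If $X$ is a local minimizer of $\Phi$ on $\mathcal S$, it is a local minimizer on the space of all symmetric matrices.*

*(b) If $\Phi$ is differentiable at $X$ and $\Pi\nabla\Phi(X)=0$, then $\nabla\Phi(X)=0$.*

*(c) If $\Phi$ is $C^2$ near $X$, $\Pi\nabla\Phi(X)=0$, and $\nabla^2\Phi(X)$ is positive semidefinite on $\mathcal S$, then $\nabla^2\Phi(X)$ is positive semidefinite on all symmetric matrices.*

*Proof.* For a small symmetric $H$, define $\widehat H=X(\lambda(X+H))-X\in\mathcal S$. By Theorem 2.1 and Weyl's inequality,

$$\Phi(X+H)=\Phi(X+\widehat H),\qquad \|\widehat H\|=O(\|H\|).$$

This proves (a). In case (b) we obtain $\Phi(X+H)-\Phi(X)=o(\|H\|)$. In case (c) we obtain $\Phi(X+H)-\Phi(X)\ge-o(\|H\|^2)$. The conclusions follow. □

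**Remark.** Part (b) fails for the periodic tridiagonal pattern. If $S$ is the cyclic shift of order $K\ge5$ and $X=(S+S^T)/\sqrt3$, then $X^3-X=(S^3+S^{-3})/\sqrt{27}$. This is the gradient of the function $F$ below. It is nonzero but vanishes on the pattern.

## 3 Application to density matrix purification

The substitution $X=2B-I$ turns projections into *involutions* ($X^2=I$), and turns (1) into the minimization on $\mathcal S$ of

$$F(X)=\tfrac14\|X^2-I\|_F^2=4\|B^2-B\|_F^2.$$

We write

$$R=X^2-I,\qquad Y=XR=\nabla F(X),\qquad \Gamma=\Pi Y,$$

with a subscript $k$ when $X=X_k$. The Hessian is

$$\nabla^2F(X)[H,H]=\tfrac12\|XH+HX\|_F^2+\langle R,H^2\rangle. \tag{2}$$

**Algorithm 3.1.** Given $X_0\in\mathcal S$ and $\alpha>0$, compute $X_{k+1}=X_k-\alpha\Gamma_k$ for $k=0,1,2,\dots$

For $\alpha=1/2$ this is McWeeny's purification [11] with truncation, $B_{k+1}=\Pi(3B_k^2-2B_k^3)$.

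We will use two known facts about gradient descent with constant step $\alpha$. First, for an analytic function, bounded iterates converge if each step decreases the function by at least a fixed positive multiple of the squared gradient norm [1]. Second, suppose that the iteration maps an open convex set into itself, and that the Hessian norm on this set is at most $L<1/\alpha$. Then only a null set of initial points in that set leads to stationary points where the Hessian has a negative eigenvalue [12].

**Theorem 3.1.** *Let $\mathcal S$ be a staircase space.*

*(a) The stationary points of (1) are the matrices $B\in\mathcal S$ with eigenvalues in $\{0,\frac12,1\}$. If $\frac12$ is an eigenvalue, there is a direction of negative curvature in $\mathcal S$. In particular, every local minimizer of (1) is idempotent.*

*(b) If $\alpha\le1/(3K)$, Algorithm 3.1 converges from every $X_0\in\mathcal S$ with $\|X_0\|_F^2\le K$. For almost every such $X_0$ the limit is an involution.*

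The condition on $X_0$ holds whenever the eigenvalues of $B_0$ lie in $[0,1]$, as they do in [8].

*Proof.* By Theorem 2.2(b), stationarity is equivalent to $X^3=X$. If $Xu=0$ and $\|u\|=1$, then (2) equals $-1$ at $H=uu^T$. Theorem 2.2(c) now gives (a).

The function $\psi(s)=s(1+\alpha-\alpha s)^2$ is concave and strictly increasing on $[0,K]$, and $\psi(1)=1$. If $\|X\|_F^2\le K$, then

$$\|X-\alpha\Gamma\|_F^2\le\|X-\alpha Y\|_F^2=\sum_i\psi(\lambda_i^2)\le K\psi(\|X\|_F^2/K).$$

So the closed and open Frobenius balls of radius $\sqrt K$ are invariant. By (2), the Hessian norm on them is at most $3K-1<1/\alpha$. Thus $F(X_k)-F(X_{k+1})\ge\frac\alpha2\|\Gamma_k\|_F^2$, and (b) follows from (a) and the two quoted facts. □

Linear scaling requires more: the step and the number of iterations should not depend on $K$. In the rest of this section $\mathcal S=\mathcal S_w$ with $w\ge1$, and $C$ denotes absolute constants that may change from line to line. We localize the estimates with weights, as is customary in proofs of exponential decay.

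Let $0\le\theta\le1$, and let $W=\mathrm{Diag}(\omega_1,\dots,\omega_K)$ satisfy $0<\omega_i\le e^{\theta|i-j|/w}\omega_j$ for all $i,j$. Define

$$m=\sum_i\omega_i^2,\qquad \|A\|_W=\|WA\|_F,\qquad \tau(A)=\mathrm{Trace}(W^2A),\qquad (\partial A)_{ij}=\frac{i-j}{w}A_{ij}.$$

Setting entries to zero does not increase $\|\cdot\|_W$. The map $\partial$ is the commutator with $\mathrm{Diag}(1,\dots,K)/w$, so it obeys the product rule. For arbitrary matrices,

$$\|A\|_W\le\sqrt m\,\|A\|,\qquad \|AA'\|_W\le\|A\|_W\|A'\|.$$

**Lemma 3.1.** *If $A$ and $A'$ have half-bandwidth at most $5w$, then*

$$\|\partial A\|\le C\|A\|,\qquad \|AA'\|_W\le(1+C\theta)\|A\|\,\|A'\|_W,\qquad \|A^T\|_W\le C\|A\|_W,$$

$$|\tau(AA')|\le C\|A\|_W\|A'\|_W,\qquad |\tau(AA')-\tau(A'A)|\le C\theta\|A\|_W\|A'\|_W.$$

*Proof.* Divide the indices into consecutive blocks of size $w$, the last one possibly shorter. There are at most 11 nonzero block diagonals, so the norm of such a matrix is at most 11 times the largest norm of a block.

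Fix a block and one of its row indices $i_0$. Replacing $W$ by $W/\omega_{i_0}$ does not change $WAW^{-1}$, and replacing $\mathrm{Diag}(1,\dots,K)$ by $\mathrm{Diag}(1,\dots,K)-i_0I$ does not change $\partial A$. On the indices of the block, the new diagonal matrices are $I+O(\theta)$ and $O(w)$. Hence $\|\partial A\|\le C\|A\|$ and $\|WAW^{-1}-A\|\le C\theta\|A\|$, which gives the first two estimates.

For $|i-j|\le5w$ we have $\omega_i\le C\omega_j$ and $|\omega_i^2-\omega_j^2|\le C\theta\omega_i\omega_j$. The other three estimates follow entrywise, with the Cauchy–Schwarz inequality. □

The next lemma is a quantitative form of Theorem 2.2(b) near involutions.

**Lemma 3.2.** *There is an absolute constant $\delta\in(0,1/2]$ with the following property. Suppose that $X\in\mathcal S_w$, $0<\alpha\le1/2$, and $\|R\|,\|\Gamma\|,\theta\le\delta$. Put $r=\|R\|_W$, $g=\|\Gamma\|_W$, and $r_+=\|(X-\alpha\Gamma)^2-I\|_W$. Then*

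$$r^2\le C(\sqrt m\,g+\theta^2m), \tag{3}$$

$$r_+^2\le r^2-\alpha g^2+C\alpha\theta^2r^2. \tag{4}$$

*Proof.* We use Lemma 3.1 throughout. The constants do not depend on $\delta$, which is fixed at the end.

Write $Y=\Gamma+N+N^T$, where $N$ contains the entries of $Y$ with $i-j>w$. Note that $g,\|N\|_W\le Cr$ and $r\le\sqrt m$. The commutator $[X,N]$ is strictly lower triangular, $[X,N^T]$ is strictly upper triangular, and $[X,Y]=0$. So $-[X,N]$ is the strictly lower triangular part of $[X,\Gamma]$, and

$$\|[X,N]\|_W\le Cg.$$

Define $\ell(A)=\tau(NA)$, and let $A$ have half-bandwidth at most $3w$. In $\tau(NXAX)$, first replace $NX$ by $XN$. Then exchange the factors $XN$ and $AX$ under $\tau$, and finally exchange $AX^2$ and $N$. Since $X^2=I+R$, this gives

$$|\ell(XAX)-\ell(A)-\ell(AR)|\le C(g+\theta r)\|A\|_W. \tag{5}$$

Write $a\approx b$ when $|a-b|\le C\eta$, where $\eta=(g+\theta r)\sqrt m+\delta r^2$. Let $Z=\partial X$. Then $\|Z\|\le C$, and $\ell(Z)=0$ because $Z$ is supported in the band. From $\partial R=XZ+ZX$ we obtain

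$$XZX+Z=X\,\partial R-RZ,\qquad\text{so}\qquad \|XZX+Z\|\le C\delta.$$

Let $A=RZ$ or $A=ZR$. Since $R$ commutes with $X$, we have $\|XAX+A\|_W\le C\delta r$, and therefore $\ell(XAX)\approx-\ell(A)$. On the other hand, $\|A\|_W\le Cr$ and $\|AR\|_W\le C\delta r$, so (5) gives $\ell(XAX)\approx\ell(A)$. Consequently,

$$\ell(RZ)\approx0,\qquad \ell(ZR)\approx0.$$

Applying (5) to $A=Z$ now gives $\ell(XZX)\approx0$. Since $\partial Y=Z+XZX+RZ+ZR$, we conclude that $\ell(\partial Y)\approx0$. But

$$-\ell(\partial Y)=\sum_{i-j>w}\omega_i^2\,\frac{i-j}{w}\,N_{ij}^2\ge\|N\|_W^2.$$

Using $R=YX^{-1}$ and $g\le C\sqrt m$, we arrive at

$$r^2\le C(g^2+\|N\|_W^2)\le C(\sqrt m\,g+\theta r\sqrt m+\delta r^2).$$

For small $\delta$, Young's inequality yields (3).

To prove (4), expand the square:

$$r_+^2=r^2-2\alpha\,\tau\big((X\Gamma+\Gamma X)R\big)+2\alpha^2\tau(\Gamma^2R)+\alpha^2\|X\Gamma+\Gamma X-\alpha\Gamma^2\|_W^2.$$

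Here $\tau(\Gamma XR)=\tau(RX\Gamma)=g^2$, and $|\tau(X\Gamma R)-g^2|\le C\theta rg$. Also $|\tau(\Gamma^2R)|\le C\delta g^2$, and the last norm is at most $(2+C\delta)g$. Hence

$$r_+^2\le r^2-\alpha(4-4\alpha-C\delta)g^2+C\alpha\theta rg.$$

For small $\delta$ the factor in parentheses is at least $3/2$, and Young's inequality gives (4). □

**Theorem 3.2.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $X_0\in\mathcal S_w$ satisfy $\|X_0^2-I\|\le c/w$, and let $0<\alpha\le1/2$. Then Algorithm 3.1 converges to an involution $X_\infty\in\mathcal S_w$ with the same inertia as $X_0$. For all $k\ge1$,*

$$\|R_k\|_F^2\le\frac{CK}{\alpha k},\qquad \|R_k\|^2\le\frac{Cw}{\sqrt{\alpha k}},\qquad |\mathrm{Trace}(X_k-X_\infty)|\le\frac{CK}{\sqrt{\alpha k}}. \tag{6}$$

*Proof.* Fix $W$ with $\theta\le\delta$ and put $e_j=\|R_j\|_W^2$. Assume for the moment that

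$$\|R_j\|,\ \|\Gamma_j\|\le\delta\quad\text{for all } j<k. \tag{7}$$

By (4), with $\delta$ small, $e_{j+1}\le2e_j$. By (3) and (4), there is an absolute constant $C_1\ge1$ such that

$$e_j\ge C_1\theta^2m\quad\Longrightarrow\quad e_{j+1}\le e_j-\frac{\alpha e_j^2}{C_1m}.$$

Thus, once $e_j\le2C_1\theta^2m$, this bound persists. Until then, $e_j$ decreases and $1/e_j$ grows by at least $\alpha/(C_1m)$ per step. With the convention $1/0=\infty$,

$$e_k\le\max\Big\{2C_1\theta^2m,\ \min\Big\{e_0,\frac{C_1m}{\alpha k}\Big\}\Big\}. \tag{8}$$

For $\theta>0$, let $W_p$ be the weight with $\omega_i=e^{-\theta|i-p|/w}$, $1\le p\le K$. Then $m\le2w/\theta$. The block decomposition in Lemma 3.1 also shows that

$$\|A\|\le C\max_p\|A\|_{W_p} \tag{9}$$

for half-bandwidth at most $5w$.

Take $\theta=c/w$ with $c\le\delta$. Then $e_0\le\theta^2m$, so (8) gives $e_k\le4C_1c$ for every $p$. By (9), $\|R_k\|\le C\sqrt c$. For small $c$ it follows that $\|X_k\|\le2$, hence $\|\Gamma_k\|_{W_p}\le2\|R_k\|_{W_p}$ and $\|\Gamma_k\|\le C\sqrt c$. If $c$ is small enough, induction now establishes (7) for all $k$.

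The first bound in (6) is (8) with $W=I$, $\theta=0$, and $m=K$. The second follows from (8) and (9) with $\theta=(\alpha k)^{-1/2}$ when this number is at most $\delta$. Otherwise it follows from $\|R_k\|\le\delta$.

For $W=I$, inequality (4) reads

$$\|R_{k+1}\|_F^2\le\|R_k\|_F^2-\alpha\|\Gamma_k\|_F^2. \tag{10}$$

The iterates are bounded, so they converge by [1], and the limit is an involution by the first bound in (6). Every eigenvalue of $X_k$ has modulus at least $1/\sqrt2$ and moves by at most $1/4$ per step. The inertia is therefore constant. Finally, $|s-\mathrm{sign}(s)|\le|s^2-1|$ gives $|\mathrm{Trace}(X_k-X_\infty)|\le\sqrt K\|R_k\|_F$. □

**Corollary 3.1.** *For $b\ge1$ and $0<\gamma<1$ there is $w_0(b,\gamma)$, independent of $K$, with the following property. Suppose that $X_0\in\mathcal S_b$ has its spectrum in $[-1,-\gamma]\cup[\gamma,1]$, and that $w\ge w_0$. Then Algorithm 3.1 on $\mathcal S_w$ with $\alpha=1/2$ converges to an involution with the inertia of $X_0$. The bounds (6) hold with $k$ counted from iteration $k_0=\lfloor\log_3(w/b)\rfloor$.*

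*Proof.* The first $k_0$ steps involve no truncation, so they apply $p(s)=(3s-s^3)/2$ to the eigenvalues. This odd polynomial maps $(0,1]$ into itself, and

$$1-p(s)^2=\tfrac14(1-s^2)^2(4-s^2)\le(1-s^2)^2.$$

So the inertia is preserved and $\|R_{k_0}\|\le(1-\gamma^2)^{2^{k_0}}$. This is at most $c/w$ for large $w$, and Theorem 3.2 applies. □

**Remark.** The inexact objective of [8] is $f_J=(\mathrm{Trace}(B_J)-nocc)^2$, where $J$ counts projected gradient iterations and $nocc$ is the number of occupied orbitals. No error bound for it is given there. For Algorithm 3.1, under the hypotheses of Theorem 3.2, $f_J$ tends to $f=(\nu-nocc)^2$, where $\nu$ is the number of eigenvalues of $B_0$ above $1/2$. Moreover, $|\sqrt{f_J}-\sqrt f|\le CK/\sqrt{\alpha J}$.

## 4 Examples

Although the band problem has no spurious minimizers, its objective can be extremely flat.

**Theorem 4.1.** *Let $w\ge1$.*

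*(a) For $K=2w+1$ and $0<t\le1/2$, there is $X_0\in\mathcal S_w$ with $\|X_0^2-I\|_F\le3t^{w+1}$ whose spectral distance from every involution in $\mathcal S_w$ is at least $t$.*

*(b) There is $c_w>0$ with the following property. If $2w+1$ divides $K$, $0<\alpha\le1/2$, and $\alpha k\ge1/c_w$, then some initial point satisfying the hypotheses of Theorem 3.2 gives*

$$\|R_k\|_F^2\ge c_wK(\alpha k)^{-1-1/w}.$$

*Proof.* Let $J$ be the $w\times w$ upper shift, and put $L=(tI+J)(I+tJ)^{-1}$. This matrix is upper triangular with diagonal entries $t$, and

$$I-L^TL=(1-t^2)(I+tJ)^{-T}(I-J^TJ)(I+tJ)^{-1}$$

has rank one. So its singular values are $1,\dots,1$ and $\sigma=\det L=t^w$. Choose unit vectors with $Lu=\sigma v$ and $L^Tv=\sigma u$. With $s=\sqrt{1-t^2}$, define

$$X_0=\begin{pmatrix}-uu^T&L^T&0\\ L&s\,vv^T&tv\\ 0&tv^T&-s\end{pmatrix}\in\mathcal S_w.$$

On the span of $(u,0,0)$, $(0,v,0)$, and $(0,0,1)$, it acts as

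$$\begin{pmatrix}-1&\sigma&0\\ \sigma&s&t\\ 0&t&-s\end{pmatrix},$$

and on the orthogonal complement it is an involution. Hence

$$\|R_0\|_F^2=2\sigma^2\big(\sigma^2+(1-s)^2+t^2\big)\le6t^{2w+2}.$$

Let $X\in\mathcal S_w$ satisfy $\|X-X_0\|\le d<t$. Its $(3,1)$ block is zero. Its $(2,1)$ block $\widetilde L$ is upper triangular, with diagonal entries at least $t-d$. Its $(3,2)$ block $y^T$ has norm at least $t-d$. The $(3,1)$ block of $X^2-I$ is $y^T\widetilde L$, so

$$\|X^2-I\|\ge\frac{\|y\|\,|\det\widetilde L|}{\|\widetilde L\|^{w-1}}\ge\frac{(t-d)^{w+1}}{\|X\|^{w-1}}>0. \tag{11}$$

This proves (a).

For (b), choose $t$ with $t^w=1/(12w\sqrt{\alpha k})$. When $\alpha k$ is large in terms of $w$, we have $t\le1/2$ and $3t^{w+1}\le c/w$. By (10) and the Cauchy–Schwarz inequality,

$$\|X_k-X_0\|\le\sqrt{\alpha k}\,\|R_0\|_F\le\frac{t}{4w}.$$

Also $\|R_k\|\le1/w$, so $\|X_k\|^{w-1}\le2$. Now (11) and Bernoulli's inequality give $\|R_k\|\ge t^{w+1}/4$. For general $K$, take a direct sum of copies of $X_0$, on which the iteration acts separately. □

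Thus the exponent of $k$ in the first bound of (6) cannot be improved for all $w$, even with constants depending on $w$. With 81 diagonals, as in Problem 11 of [8], part (a) gives a matrix with $\|B^2-B\|_F<10^{-12}$ at distance at least $1/4$ from every projection in the band.

We now show that other patterns do have spurious minimizers. The plan is to construct an involution that has tiny entries and is uniformly rigid within its pattern, and then to remove one pair of entries from the pattern.

For a symmetric orthogonal $V$, the map $\mathcal J_V(H)=VH^TV$ is a self-adjoint isometry of the space of all square matrices. Let $\mathcal A_V$ be the space of matrices that vanish wherever $V$ does, and let $\mathcal D$ be the space of diagonal matrices. The *compression* of $\mathcal J_V$ to a subspace is its restriction followed by orthogonal projection onto that subspace.

**Lemma 4.1.** *There are a symmetric orthogonal matrix $V$ of order 49, with entries in $\{0,\pm\frac14\}$, and numbers $\rho,\sigma\in[0,1)$ such that:*

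*(a) the compressions of $\mathcal J_V$ to $\mathcal A_V$ and to $\mathcal D$ have their spectra in $[-\rho,1]$;*

*(b) $|\langle A,\mathcal J_VD\rangle|\le\sigma\|A\|_F\|D\|_F$ for all $A\in\mathcal A_V$ and $D\in\mathcal D$.*

*Proof.* We start from the classical weighing matrix of order 7 and weight 4. With indices in $\mathbb Z_7$, let

$$U_{ij}=\tfrac12z_{i+j},\qquad (z_0,\dots,z_6)=(-1,1,1,0,1,0,0).$$

Any two distinct rows can be labeled $i$ and $i'=i+u$ with $u\in\{1,2,4\}$. Their supports share exactly the columns $j=-i$ and $j'=u-i$, where the products of their entries are $-\frac14$ and $\frac14$. Thus $U$ is symmetric and orthogonal. By symmetry, every pair of columns arises in this way.

Suppose that $H\in\mathcal A_U$ and $\mathcal J_UH=-H$, and write $H_{ij}=h_{ij}U_{ij}$. The equations $HU+UH^T=0$ and $H^TU+UH=0$ give

$$h_{ij}+h_{i'j}=h_{ij'}+h_{i'j'},\qquad h_{ij}+h_{ij'}=h_{i'j}+h_{i'j'}.$$

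Hence $h_{i'j}=h_{ij'}$ and $h_{ij}=h_{i'j'}$. The first equality makes $h$ constant on each antidiagonal whose index sum is $u\in\{1,2,4\}$. The second equates every value on the antidiagonal $0$ with the value on the antidiagonal $2u$, for each $u$. So $H$ is a multiple of $U$, and $\mathcal J_UU=U$ forces $H=0$.

Since $\mathcal J_U$ is an isometry, its compression to $\mathcal A_U$ therefore has its spectrum in $[-\rho,1]$ for some $\rho\in[\frac12,1)$. This interval is closed under multiplication, so the same holds for $U\otimes U$.

Let $\Sigma$ exchange the two tensor factors, and put $V=\Sigma(U\otimes U)$, so that

$$V_{(a,b),(c,d)}=U_{ad}U_{bc}.$$

This matrix is symmetric and orthogonal. We have $\mathcal A_V=\Sigma\mathcal A_{U\otimes U}$ and $\mathcal J_V(\Sigma H)=\Sigma\mathcal J_{U\otimes U}(H)$, which proves (a) for $\mathcal A_V$.

The compression to $\mathcal D$ is represented by the entrywise square $V\circ V$. This matrix fixes the constant vector. Its square is $M\otimes M$, where $M=(U\circ U)^2=(I+\mathbf1\mathbf1^T)/8$. Its other eigenvalues thus have modulus at most $8^{-1/2}<\rho$.

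For (b), it suffices to show that $D\in\mathcal D$ and $VDV\in\mathcal A_V$ imply $D=0$. Let $x_{ef}$ be the diagonal entries of $D$, and fix $a\ne c$. Then

$$(VDV)_{(a,b),(c,d)}=\sum_eU_{de}U_{be}\,y_e,\qquad y_e=\sum_fx_{ef}U_{af}U_{cf}.$$

This expression is symmetric in $a$ and $c$. It therefore vanishes for all $d$ whenever $U_{ab}U_{cb}=0$. For these five values of $b$, the invertibility of $U$ gives $U_{be}y_e=0$ for all $e$. Every column of $U$ has four nonzero entries, so $y=0$.

But $y_e=\pm(x_{ef}-x_{ef'})/4$, where $f,f'$ are the columns shared by rows $a$ and $c$. Hence $x_{ef}$ does not depend on $f$. Conjugating by $\Sigma$, which commutes with $V$, shows that it does not depend on $e$ either. So $D=VDV$ is a multiple of $I$. Since $V_{(0,3),(0,3)}=0$, that multiple is zero. □

**Theorem 4.2.** *For every $\varepsilon>0$ there are a dimension and a pattern containing the diagonal for which (1) has a local minimizer $B$ with positive definite Hessian on $\mathcal S$ and $0<\|B^2-B\|_F<\varepsilon$.*

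*Proof.* Let $X_*=V^{\otimes n}$, and let $\mathcal S'$ consist of the symmetric matrices in $\mathcal A_{X_*}+\mathcal D$. The map $\mathcal J_{X_*}$ and the two subspaces are tensor powers of those for $V$. So Lemma 4.1 holds for $X_*$ with constants $\rho$ and $\sigma^n$. Splitting $H\in\mathcal S'$ into its diagonal and off-diagonal parts, we obtain

$$\langle H,X_*HX_*\rangle\ge-(\rho+\sigma^n)\|H\|_F^2.$$

For large $n$, formula (2) gives

$$\nabla^2F(X_*)[H,H]=\|H\|_F^2+\langle H,X_*HX_*\rangle\ge\tfrac12(1-\rho)\|H\|_F^2.$$

Again by (2), there is $r_0>0$, independent of $n$, such that the Hessian on $\mathcal S'$ is at least $\kappa=(1-\rho)/4$ throughout the ball $\|X-X_*\|_F\le r_0$ of $\mathcal S'$. On this ball,

$$F(X)\ge\tfrac\kappa2\|X-X_*\|_F^2. \tag{12}$$

Obtain $\mathcal S$ from $\mathcal S'$ by deleting one symmetric pair of off-diagonal positions where $X_*$ is nonzero. Then $\|\Pi X_*-X_*\|_F=\sqrt2\cdot4^{-n}$, so $F(\Pi X_*)=O(16^{-n})$. For large $n$ this is less than $\kappa r_0^2/2$.

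By (12), the minimum of $F$ on the intersection of $\mathcal S$ with the ball is then attained at an interior point. The Hessian is positive definite there. The minimum value is $O(16^{-n})$, and it is positive by (12) because $X_*\notin\mathcal S$. □

## 5 Conclusions

A staircase constraint creates no new stationary points or local minimizers of a spectral function, whatever the multiplicities of the eigenvalues. In particular, the non-idempotent points reported in [8] for tridiagonal and full band patterns cannot be local minimizers. Stopping near a saddle point, or in a flat region like that of Theorem 4.1, would be consistent with the reported behavior. We have not rerun those experiments.

For a small initial residual, or a spectral gap and a sufficiently wide band, truncated purification reaches a given residual in a number of iterations independent of the dimension, and its limit has the correct rank. We do not claim that this limit is close to the spectral projector of the initial matrix. Theorem 4.1 shows that it need not be, even when the initial residual is very small.

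Two questions remain open. For fixed $w$, the worst-case exponent of $\|R_k\|_F^2$ lies between $1$ and $1+1/w$, and we do not know its value. We also do not know whether distance cutoffs in two or three space dimensions produce spurious minimizers like those of Theorem 4.2.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005), 531–547.

[2] A. Ayzenberg and V. Buchstaber, Manifolds of isospectral matrices and Hessenberg varieties, arXiv:1803.01132 (2018).

[3] M. Benzi, P. Boito, and N. Razouk, Decay properties of spectral projectors with applications to electronic structure, SIAM Review 55 (2013), 3–64.

[4] E. G. Birgin, J. M. Martínez, L. Martínez, and G. B. Rocha, Sparse projected-gradient method as a linear-scaling low-memory alternative to diagonalization in self-consistent field electronic structure calculations, Journal of Chemical Theory and Computation 9 (2013), 1043–1051.

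[5] F. De Mari and M. Pedroni, Toda flows and real Hessenberg manifolds, Journal of Geometric Analysis 9 (1999), 607–625.

[6] S. M. Fallat, H. T. Hall, J. C.-H. Lin, and B. L. Shader, The bifurcation lemma for strong properties in the inverse eigenvalue problem of a graph, Linear Algebra and its Applications 648 (2022), 70–87.

[7] J. Kim, F. Mauri, and G. Galli, Total-energy global optimizations using nonorthogonal localized orbitals, Physical Review B 52 (1995), 1640–1648.

[8] N. Krejić and J. M. Martínez, Inexact Restoration approach for minimization with inexact evaluation of the objective function, Mathematics of Computation 85 (2016), 1775–1791.

[9] R. S. Leite, N. C. Saldanha, D. Martínez Torres, and C. Tomei, Linearizing Toda and SVD flows on large phase spaces of matrices with real spectrum, arXiv:2302.07144 (2023).

[10] D. Martínez Torres and C. Tomei, Diagonalization of the Toda flow for arbitrary isospectral symmetric matrices, arXiv:2608.07263 (2026).

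[11] R. McWeeny, Some recent advances in density matrix theory, Reviews of Modern Physics 32 (1960), 335–369.

[12] I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, Proceedings of the 8th Innovations in Theoretical Computer Science Conference (2017), Article 2.

[13] E. H. Rubensson, E. Rudberg, and P. Sałek, Density matrix purification with rigorous error control, Journal of Chemical Physics 128 (2008), 074106.

[14] C. Tomei, The topology of isospectral manifolds of tridiagonal matrices, Duke Mathematical Journal 51 (1984), 981–996.
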